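\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}
\newcommand{\T}{\mathsf T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{The Noise Threshold of Stochastic Nesterov Acceleration:}\\
Sharp Rates, Critical Exponents, and Nonconvergence under Strong Growth}
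\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much multiplicative gradient noise is tolerated by the Nesterov recursion
\[
 y_k=x_k+\beta(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\gamma G(y_k,\xi_k).
\]
The oracle is unbiased and satisfies the strong growth condition $\E|G-\nabla f|^2\le\sigma^2|\nabla f|^2$. Acceleration is known for $\sigma^2<1$, while the scalar quadratic model has its transition at $\sigma^2=2$. We prove that the threshold for smooth strongly convex objectives is exactly $\sigma^2=1$. With condition number $\kappa$ and the best constant parameters, the worst-case number of iterations per constant-factor error reduction is of order
\[
 \left(\frac{\kappa}{(1-\sigma)_++\kappa^{-1/5}}\right)^{1/2}+(\sigma-1)_+^2\,\kappa,
\]
uniformly in $\kappa$ and $\sigma$. It is therefore of order $\sqrt\kappa$, $\kappa^{3/5}$, and $\kappa$ below, at, and above the threshold. For quadratics of any dimension the threshold is $\sigma^2=2$, and the critical exponent is $2/3$.

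The upper bounds use an energy that evaluates the objective at a shifted iterate. The lower bound uses a finite-dimensional $C^\infty$ objective whose gradient lags half a step behind the orbit. The same construction shows that, for $\sigma\ge1$, no constant step size guarantees convergence when the momentum tends to one. With look-ahead coefficient $\nu>1/2$, the two thresholds become $2\nu-1$ and $2\nu$.
\end{abstract}

\noindent\textbf{Keywords:} Nesterov acceleration; multiplicative noise; strong growth condition; stochastic momentum; Lyapunov function; convex interpolation.

\noindent\textbf{MSC 2020:} 90C15; 90C25; 62L20; 68Q25.

\section{Introduction}

Nesterov's method reduces the iteration complexity of smooth strongly convex minimization from order $\kappa$ to order $\sqrt\kappa$ \citep{Nesterov1983}. In machine learning it is run with sampled gradients and otherwise left unchanged \citep{Sutskever2013}. For models that interpolate the data, a standard description of the sampling error is the strong growth condition \citep{SchmidtLeRoux2013,Vaswani2019}:
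\begin{equation}\label{eq:noise}
 \E G(y,\xi)=\nabla f(y),\qquad \E|G(y,\xi)-\nabla f(y)|^2\le\sigma^2|\nabla f(y)|^2 .
\end{equation}
Stochastic gradient descent (SGD) then converges linearly, on the time scale $(1+\sigma^2)\kappa$. We ask for which $\sigma$ Nesterov momentum improves on it.

We consider the recursion
\begin{equation}\label{eq:rec}
 y_k=x_k+\nu\beta s_k,\qquad s_{k+1}=\beta s_k-\gamma G(y_k,\xi_k),\qquad x_{k+1}=x_k+s_{k+1},
\end{equation}
with step size $\gamma>0$, momentum $0\le\beta\le1$, and i.i.d.\ samples $\xi_k$. The look-ahead coefficient $\nu$ specifies the method. Nesterov's method is $\nu=1$, and the heavy-ball method is $\nu=0$.

For $\nu=1$, \citet{GSW2024} prove accelerated rates when
\begin{equation}\label{eq:gsw}
 \sigma<1,\qquad \gamma L\le\frac{1-\sigma^2}{1+\sigma^2},
\end{equation}
where $L$ is the smoothness constant. Their admissible step vanishes at $\sigma=1$, and for larger noise they modify the algorithm. This leaves open whether $\sigma=1$ is a limit of the method or of its analysis. Linear examples suggest the latter. In the exact scalar calculation of \citet{Wu2026}, momentum arbitrarily close to one is compatible with a fixed step size throughout $\sigma^2<2$.

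Both numbers turn out to be thresholds, for different classes. On a mode of curvature $\lambda$, look-ahead supplies friction of size $\nu\gamma\lambda$, which absorbs noise up to $\sigma^2=2\nu$. A nonquadratic convex function can return, at each query, the gradient that a quadratic would have returned half a step earlier. This leaves friction $(\nu-\frac12)\gamma\lambda$. The difficulty is to produce this lag with one function, at all times and along every realization of the noise.

\subsection{Main contributions}

We describe the results for $\nu=1$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.3em]
\item \textbf{The complete phase diagram.}
Theorem~\ref{thm:main} determines the best constant-parameter rate up to absolute constants, for all $\kappa\ge1$ and $\sigma\ge0$. For fixed $\sigma$, the time scale is $O(\sqrt\kappa)$ if and only if $\sigma<1$. For fixed $\sigma>1$, no tuning improves on the order $\kappa$ of SGD.

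\item \textbf{Partial acceleration in a critical window.}
When $|\sigma-1|\le\kappa^{-1/5}$, the optimal time scale is of order $\kappa^{3/5}$. It is attained with $\gamma L\asymp\kappa^{-1/5}$ and $1-\beta\asymp\kappa^{-3/5}$. The upper bound is nonasymptotic and dimension-free.

\item \textbf{Nonconvergence on every sample path.}
Theorem~\ref{thm:trap} gives a strongly convex average of two $C^\infty$ losses and an initial state from which the gradient stays bounded away from zero for every sampling sequence. A variant starts from zero velocity and permits schedules such as $\beta_k=k/(k+3)$. For these schedules, the factor $1-\sigma^2$ in \eqref{eq:gsw} is necessary.

\item \textbf{A different threshold for quadratics.}
For quadratic objectives and arbitrary oracles satisfying \eqref{eq:noise}, the threshold is $\sigma^2=2$ and the critical time scale is $\kappa^{2/3}$. Thus, for $1<\sigma^2<2$, the method accelerates on all quadratics but not on all smooth strongly convex functions.
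\end{enumerate}

\subsection{Positioning relative to the literature}

\paragraph{Acceleration under multiplicative noise.}
Schemes with an additional noise-dependent parameter accelerate for every fixed $\sigma$ \citep{Vaswani2019,GSW2024,YuChenFeng2026}. Our results concern \eqref{eq:rec} with $\nu$ fixed. This family is a parametrization of the two-step methods studied by \citet{Lessard2016}; see also \citet{MaYarats2019}. The results also identify the look-ahead needed for acceleration at a given noise level $\sigma>0$, namely $\nu>(1+\sigma^2)/2$.

\paragraph{Failure of stochastic momentum.}
\citet{Kidambi2018} and \citet{LiuBelkin2020} give least-squares problems on which heavy-ball and Nesterov momentum, respectively, do not accelerate. \citet{AssranRabbat2020} exhibit divergence on quadratic finite sums. \citet{Wu2026} computes the exact mean-square stability region for scalar random curvature when $\nu=1$; Section~\ref{sec:quad} rederives the necessary part for general $\nu$. By Theorem~\ref{thm:main}, no quadratic example can rule out acceleration when $\nu=1$ and $\sigma^2<2$.

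\paragraph{Energies and nonquadratic counterexamples.}
The slow coordinate in Section~\ref{sec:upper} is standard \citep{Ghadimi2015,Sebbouh2021}. \citet{Wu2026} combines its square with the squared increment to obtain contraction. We add an objective value at a shifted point to an energy of that form. Our lower bound relies on the interpolation inequalities of \citet{Taylor2017}. Its cyclic symmetry follows the use of symmetric cycles by \citet{Goujaud2023} to disprove deterministic heavy-ball acceleration. The idea of realizing a prescribed curvature sequence along a Nesterov orbit appears in \citet{AttiaKoren2021}. Here the function must accommodate all the orbits generated by the noise at once.

\begin{table}[t]
\centering\small
\caption{Time scale of optimally tuned stochastic Nesterov iteration at fixed $\sigma$.}
\medskip
\begin{tabularx}{\textwidth}{Xccccc}
\toprule
Class and reference&$\sigma^2<1$&$\sigma^2=1$&$1<\sigma^2<2$&$\sigma^2=2$&$\sigma^2>2$\\
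\midrule
Strongly convex, \citet{GSW2024}&$O(\sqrt\kappa)$&--&--&--&--\\
Strongly convex, this paper&$\Theta(\sqrt\kappa)$&$\Theta(\kappa^{3/5})$&$\Theta(\kappa)$&$\Theta(\kappa)$&$\Theta(\kappa)$\\
Quadratic, this paper&$\Theta(\sqrt\kappa)$&$\Theta(\sqrt\kappa)$&$\Theta(\sqrt\kappa)$&$\Theta(\kappa^{2/3})$&$\Theta(\kappa)$\\
\bottomrule
\end{tabularx}
\end{table}

\section{Setup and the phase diagram}

Let $\cF_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient on a Euclidean space of any finite dimension, where $0<\mu\le L$. Let $\cQ_{\mu,L}$ be its quadratic members. The minimizer of $f$ is $x^\star$.

\begin{assumption}[Admissible oracle]
The samples $\xi_k$ are i.i.d., and \eqref{eq:noise} holds at every $y$.
\end{assumption}

Except in Remark~\ref{rem:smallnu}, we fix $\nu>1/2$. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\nu$. Write $u_\pm=\max\{\pm u,0\}$ and
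\[
 \kappa=\frac L\mu,\quad t=\gamma L,\quad b=1-\beta,\quad
 \sigma_\star^2=2\nu-1,\quad \delta=\sigma^2-\sigma_\star^2,\quad \delta'=\sigma^2-2\nu .
\]

\begin{definition}[Optimal time scale]
For $\mathcal C\in\{\cF,\cQ\}$, put
\[
 r_{\mathcal C}(\gamma,\beta)=\sup\ \limsup_{k\to\infty}\bigl(\E|x_k-x^\star|^2\bigr)^{1/k},
 \qquad
 \T_{\mathcal C}(\kappa,\sigma)=\inf_{\gamma>0,\ 0\le\beta\le1}\frac1{\{1-r_{\mathcal C}(\gamma,\beta)\}_+}.
\]
The supremum is over $f\in\mathcal C_{\mu,L}$, admissible oracles, and deterministic $x_0$, with $s_0=0$.
\end{definition}

Because the limit is taken for each fixed problem, a lower bound on $\T_{\mathcal C}$ rules out faster linear rates even with problem-dependent prefactors.

\begin{theorem}[Sharp rates under strong growth]\label{thm:main}
For all $\kappa\ge1$ and $\sigma\ge0$,
\begin{align}
 \T_{\cF}(\kappa,\sigma)&\asymp\left(\frac{\kappa}{\delta_-+\kappa^{-1/5}}\right)^{1/2}+\frac{\delta_+^2}{1+\delta_+}\,\kappa,\label{eq:mainF}\\
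 \T_{\cQ}(\kappa,\sigma)&\asymp\left(\frac{\kappa}{\delta'_-+\kappa^{-1/3}}\right)^{1/2}+\delta'_+\,\kappa.\label{eq:mainQ}
\end{align}
\end{theorem}

For $\nu=1$, \eqref{eq:mainF} is equivalent to the formula in the abstract. The upper bounds are proved in Section~\ref{sec:upper}, and the lower bounds in Sections~\ref{sec:quad}--\ref{sec:trap}. To treat both classes together, we use the notation
\begin{equation}\label{eq:unify}
 (\bar\delta,p)=\begin{cases}(\delta,2)&\text{for }\cF,\\(\delta',1)&\text{for }\cQ,\end{cases}
 \qquad \epsilon_\kappa=\kappa^{-1/(2p+1)},\qquad\text{so that}\quad \kappa\epsilon_\kappa^p=\sqrt{\kappa/\epsilon_\kappa}.
\end{equation}

\section{A shifted energy and the upper bounds}\label{sec:upper}

For Nesterov's method, the usual energy contains $f(x_k)$. Evaluating $f$ at $x_k+\tau s_k$ instead increases the guaranteed descent by $\tau\gamma|\nabla f(y_k)|^2$. The cost is a term $L\tau^2|s_k|^2$, which a slightly smaller momentum absorbs.

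\begin{theorem}[Convergence near the threshold]\label{thm:upper}
There is $C_0\ge1$, depending only on $\nu$, with the following property. Suppose
\[
 \sigma^2\le2\nu+1,\qquad 4/\kappa\le t\le1/C_0,\qquad 0\le\tau\le1,\qquad 2\tau\ge\delta+C_0t .
\]
Put $\omega=\tau^2$ for the class $\cF_{\mu,L}$ and $\omega=(\tau-\frac12)_+$ for the class $\cQ_{\mu,L}$. If $\omega\le1/8$ and $b=\sqrt{t/\kappa}+4t\omega$, then for every $f$ in the class, every admissible oracle, and $s_0=0$,
\begin{equation}\label{eq:upper}
 \E f(x_k)-f(x^\star)\le CL|x_0-x^\star|^2\left(1-\frac{c}{\sqrt{\kappa/t}+\omega\kappa}\right)^k .
\end{equation}
\end{theorem}

\begin{proof}
Take $x^\star=0$ and $f(0)=0$. The assumptions give $\sqrt{\gamma\mu}\le b\le t$. We condition on the past, drop the time index, and write $g=G(y,\xi)$ and $\bar g=\nabla f(y)$. Put
\[
 m=\nu+\tau,\qquad u=x+(m-1)s,\qquad w=bx+\beta s .
\]
The recursion gives the exact identities
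\begin{equation}\label{eq:ids}
\begin{aligned}
 y-u&=(1-\tau-\nu b)s,& u_+-y&=\tau\beta s-m\gamma g,\\
 w&=by+\beta(1-\nu b)s,& w_+&=w-\gamma g .
\end{aligned}
\end{equation}

For general $f$, let $\Phi=f(u)$. Smoothness between $y$ and $u_+$, and convexity between $y$ and $u$, yield
\[
 \Phi_+-\Phi\le\ip{\bar g}{(1-mb)s-m\gamma g}+L\tau^2|s|^2+Lm^2\gamma^2|g|^2 .
\]
For quadratic $f$ with Hessian $H$, write $|s|_H^2=\ip{s}{Hs}$ and let $\Phi=f(u)-\frac12\tau m|s|_H^2$. Expanding $f(u)$ and $f(u_+)$ exactly about $y$, the terms in $\ip{s}{Hg}$ cancel, and
\begin{align*}
 \Phi_+-\Phi&=\ip{\bar g}{(1-mb)s-m\gamma g}+\tfrac12m\nu\gamma^2|g|_H^2\\
 &\quad+\tfrac12\{\tau m-\tau\nu\beta^2-(1-\tau-\nu b)^2\}|s|_H^2 .
\end{align*}
The coefficient of $|s|_H^2$ is $\tau-\frac12+O(b)$. In both cases, therefore,
\begin{equation}\label{eq:pot}
 \E\Phi_+-\Phi\le(1-mb)\ip{\bar g}{s}-m\gamma|\bar g|^2+L(\omega+Cb)|s|^2+Ct\gamma\,\E|g|^2 .
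\end{equation}

Define
\[
 V=\Phi+\frac A{2\gamma}(|w|^2+|s|^2),\qquad A=\frac{1-mb}{\beta(2-\nu b)}=\frac12+O(b).
\]
By \eqref{eq:ids}, the expected increment of $V-\Phi$ is
\[
 -Ab\ip{\bar g}{y}-A\beta(2-\nu b)\ip{\bar g}{s}-\frac{A(1-\beta^2)}{2\gamma}|s|^2+A\gamma\,\E|g|^2 .
\]
Add this to \eqref{eq:pot}. The terms in $\ip{\bar g}{s}$ cancel. Since $\E|g|^2\le(1+\sigma^2)|\bar g|^2$, the coefficient of $\gamma|\bar g|^2$ is at most
\[
 \tfrac12(1+\sigma^2)-m+Ct=\tfrac12\delta-\tau+Ct .
\]
The coefficient of $|s|^2/\gamma$ is at most $-b/2+t\omega+Ctb\le-b/4+Ctb$. For large enough $C_0$, it follows that
\begin{equation}\label{eq:drift}
 \E V_+\le V-\frac b8\left\{\ip{\bar g}{y}+\frac{|s|^2}\gamma\right\},
 \qquad V\ge f(u)+\frac{|s|^2}{8\gamma}.
\end{equation}

Smoothness and $|\nabla f|^2\le2Lf$ give $f(z')\le2f(z)+L|z'-z|^2$ for all $z,z'$. Moreover, $\ip{\bar g}{y}\ge\max\{f(y),\mu|y|^2\}$. Using \eqref{eq:ids} and $b^2\ge\gamma\mu$, we obtain
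\[
 cf(x)\le V\le\frac{Cb^2}{\gamma\mu}\left\{\ip{\bar g}{y}+\frac{|s|^2}\gamma\right\}.
\]
Hence $\E V_+\le(1-c\gamma\mu/b)V$, where $b/(\gamma\mu)=\sqrt{\kappa/t}+4\omega\kappa$. Finally, $V_0\le CL|x_0|^2$ because $b^2/\gamma\le L$. This proves \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
With $\beta=0$ and $t=1/(1+\sigma^2)$, the descent lemma gives $\T_{\mathcal C}\le(1+\sigma^2)\kappa$. This has the claimed order if $\bar\delta>1/8$ or if $\kappa$ is bounded by a constant. In the remaining case, take
\[
 t=\frac{\bar\delta_-+\epsilon_\kappa}{8C_0(2\nu+1)},\qquad \tau_0=\tfrac12(\bar\delta+C_0t)_+\le\tfrac18 ,
\]
with $\tau=\tau_0$ for $\cF$ and $\tau=\frac12+\tau_0$ for $\cQ$. For large $\kappa$, Theorem~\ref{thm:upper} applies with $\omega=\tau_0^p$. If $\bar\delta_-\ge\epsilon_\kappa$, then $\omega=0$. Otherwise $t\asymp\epsilon_\kappa$, and \eqref{eq:unify} gives
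\[
 \omega\kappa\le C(\bar\delta_+^p+\epsilon_\kappa^p)\kappa\le C\bigl(\bar\delta_+^p\kappa+\sqrt{\kappa/t}\bigr).\qedhere
\]
\end{proof}

\section{Exact scalar-quadratic restrictions}\label{sec:quad}

Two scalar examples restrict the parameters. The first has curvature $\mu$ and no noise. The second has random curvature with mean $L$; for $\nu=1$ it is the model solved by \citet{Wu2026}.

\begin{proposition}[Slow mode and noisy mode]\label{prop:quad}
If $r_{\cQ}(\gamma,\beta)<1$, then $t<4$ and
\begin{equation}\label{eq:slow}
 \frac1{1-r_{\cQ}(\gamma,\beta)}\ge\frac14\max\left\{\sqrt{\frac\kappa t},\ \frac{b+\gamma\mu}{\gamma\mu}\right\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:fast}
 b\ge\frac t2\left(\delta'+\frac t8\right)_+ .
\end{equation}
\end{proposition}

\begin{proof}
Put $q=\nu\beta$. For $f(x)=\lambda x^2/2$ without noise, $x_{k+1}=p_1x_k-p_2x_{k-1}$, where
\begin{equation}\label{eq:ar}
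 p_1=1+\beta-\gamma\lambda(1+q),\qquad p_2=\beta-\gamma\lambda q .
\end{equation}
The characteristic roots satisfy
\[
 (1-z_1)(1-z_2)=\gamma\lambda,\qquad (1-z_1)+(1-z_2)=b+\gamma\lambda(1+q).
\]
In particular, $1$ is not a root. The initial vector $(x_0,x_{-1})=(1,1)$ is thus not an eigenvector of the companion matrix, and so $r_{\cQ}\ge\max_i|z_i|^2$ for $\lambda\in[\mu,L]$. At $\lambda=\mu$,
\[
 1-r_{\cQ}\le2\min_i|1-z_i|\le2\min\left\{\sqrt{\gamma\mu},\frac{2\gamma\mu}{b+\gamma\mu}\right\},
\]
which proves \eqref{eq:slow}. At $\lambda=L$, both roots lie in the open unit disk. Hence $1+p_1+p_2=2(1+\beta)-t(1+2q)>0$, and $t<4$.

Keep $\lambda=L$. Let $X_j$ solve the recursion with $X_0=0$ and $X_1=1$, and put $S_j=X_j-X_{j-1}$ and $Y_j=X_j+qS_j$. The Yule--Walker equations give
\[
 \sum_jS_j^2=\frac2{(1-p_2)(1+p_1+p_2)},\qquad \sum_jX_j^2=\frac{1+p_2}{2t}\sum_jS_j^2 .
\]
Since $\sum_jX_jS_j=\frac12\sum_jS_j^2$,
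\[
 \mathcal G:=t^2\sum_jY_j^2
 =\frac{t\{1+\beta+tq(1+2q)\}}{(b+tq)\{2(1+\beta)-t(1+2q)\}}
 \ge\frac{t(1+t/4)}{2(b+\nu t)} .
\]
Now use $G(y,\xi)=(1+\sigma\xi)Ly$ with a fair sign $\xi$, and let $y_k^0$ be the noiseless orbit. The variables $\xi_ky_k$ are centered and orthogonal, so
\[
 \E y_k^2=(y_k^0)^2+\sigma^2t^2\sum_{j=1}^kY_j^2\,\E y_{k-j}^2 .
\]
The series $\sum_k\E y_k^2$ converges because $r_{\cQ}<1$. Summing over $k$ gives $\sigma^2\mathcal G<1$, and therefore
\begin{equation}\label{eq:gain}
 2b>t\{\sigma^2(1+t/4)-2\nu\}.
\end{equation}
The expression in braces equals $(1+t/4)\{\delta'+2\nu t/(4+t)\}$. As $\nu>1/2$ and $t<4$, this proves \eqref{eq:fast}.
\end{proof}

\section{An impulse response with reduced damping}\label{sec:impulse}

In the constructions of this section and the next, we normalize $\gamma=1$ by multiplying the objective and the oracle by $\gamma$. Thus $L=t$. Sequences are extended by zero to indices $j\le0$, the symbol $\|\cdot\|$ denotes the norm of $\ell^2(\mathbb Z)$, and $a^\ell_j=a_{j+\ell}$ denotes a shift.

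We follow one coordinate after a unit noise impulse:
\begin{equation}\label{eq:impulse}
 X_1=S_1=1,\qquad Y_j=X_j+\nu\beta S_j,\qquad S_{j+1}=\beta S_j-D_j,\qquad X_{j+1}=X_j+S_{j+1}.
\end{equation}
Given $h>0$ and $\theta,\zeta\ge0$, its gradients are prescribed by
\begin{equation}\label{eq:rule}
 D_1=h^2Y_1+\zeta,\qquad D_j=h^2(Y_j-\theta\chi_jS_j),\quad \chi_j=\mathbf 1\{|Y_j|\ge2|S_j|\},\quad j\ge2 .
\end{equation}
This is curvature $h^2$ with a lag of $\theta$ steps. The lag is switched off near sign changes, so that $D_j$ has the sign of $Y_j$. The extra force $\zeta$ will permit a lag slightly larger than $1/2$, which is needed in the critical window. Put
\[
 \Sigma^2=\sum_{j\ge2}S_j^2,\qquad a_j=|Y_j|,\qquad R_\ell=\|a-a^\ell\|,
\]
and let $v_j=\chi_j\operatorname{sgn}(Y_j)S_j$ for $j\ge2$, with $v_1=0$. Then $\|v\|\le\Sigma$.

\subsection{Averaging over one oscillation}

\begin{lemma}[Energy and separation]\label{lem:osc}
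Let $\theta_0=\min\{3/5,(2\nu+1)/4\}$, so that $1/2<\theta_0<\nu$. Suppose $0\le\theta\le\theta_0$, $0\le\zeta\le1/8$, $b\le h^2$, and $h$ is smaller than a constant depending on $\nu$. Then the sequences in \eqref{eq:impulse} are square summable, and the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $K:=h^2\Sigma^2=\dfrac{(1-\zeta)^2}{2(\nu-\theta)}+O(h+b/h^2)$, and $\|D\|^2\ge(1-Ch)K$.
\item $a_j\le C\min\{j,1/h\}$ for $j\ge1$, and $\ip{v}{a-a^1}\le Ch\Sigma^2$.
\item For every $\ell\ne0$,
\[
 R_\ell\ge(1-Ch)\Sigma,\qquad h^2R_\ell^2\ge c\min\{|\ell|,1/h\}.
\]
If $|\ell|\ge2$, then also $R_\ell\ge\frac95\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\ge2$,
\begin{equation}\label{eq:osc}
 S_{j+1}=(1-\phi_j)S_j-h^2X_j,\qquad \phi_j=b+h^2(\nu\beta-\theta\chi_j)=O(h^2).
\end{equation}
Put $Z_j=S_j+\mathrm ihY_j$ and $\rho_j=|Z_j|$. Then $S_{j+1}=S_j-h^2Y_j+O(h^2\rho_j)$ and $Y_{j+1}=Y_j+S_j+O(h\rho_j)$. Hence $Z_{j+1}=e^{\mathrm ih}Z_j+O(h^2\rho_j)$. With $N=\lceil2\pi/h\rceil$, iteration gives, for $1\le\ell\le N$,
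\begin{equation}\label{eq:rot}
 Z_{j+\ell}=e^{\mathrm i\ell h}Z_j+O(\ell h^2\rho_j),\qquad
 Y_{j+\ell}=Y_j+\ell S_j+O(\ell^2h\rho_j).
\end{equation}

Partition $\{2,3,\ldots\}$ into consecutive blocks of length $N$. On a block $I$ starting at $j_0$, we have $Z_{j_0+\ell}=\{e^{\mathrm i\ell h}+O(h)\}Z_{j_0}$. Also $\sum_{\ell<N}e^{2\mathrm i\ell h}=O(1)$, since $Nh=2\pi+O(h)$. Consequently each of
\begin{equation}\label{eq:avg}
 \sum_{j\in I}S_j^2,\qquad \sum_{j\in I}h^2Y_j^2,\qquad \frac12\sum_{j\in I}\rho_j^2
 \qquad\text{equals}\qquad \{1+O(h)\}\frac N2\rho_{j_0}^2 .
\end{equation}
For $n\ge1$, the inequality $|Y_j|<n|S_j|$ forces $|\sin\{\arg Z_{j_0}+(j-j_0)h\}|\le Cnh$. This occurs for at most $Cn$ indices of the block, so
\begin{equation}\label{eq:cross}
 \sum_{j\in I}\rho_j^2\,\mathbf 1\{|Y_j|<n|S_j|\}\le Cnh\sum_{j\in I}S_j^2 .
\end{equation}

The energy $E_j=S_j^2+h^2X_jX_{j-1}$ equals $\{1+O(h)\}\rho_j^2$. By \eqref{eq:osc}, it satisfies the exact identity
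\[
 E_{j+1}-E_j=-\phi_jS_j(S_j+S_{j+1}).
\]
When $\chi_j=1$, the friction $\phi_j$ equals $\bar\phi=h^2(\nu-\theta)+b(1-\nu h^2)\asymp h^2$. Using $S_{j+1}=S_j+O(h\rho_j)$, \eqref{eq:avg}, and \eqref{eq:cross} with $n=2$, we obtain
\[
 E_{j_0}-E_{j_0+N}=2\bar\phi\{1+O(h)\}\sum_{j\in I}S_j^2 .
\]
The energy is nonnegative and decreases from block to block. Thus $\Sigma<\infty$, $\sum_j\rho_j^2\le3\Sigma^2$, and $E_j\to0$. Since $S_2=1-\zeta+O(h^2)$ and $0<Y_2\le C$, we have $E_2=(1-\zeta)^2+O(h)$ and $\sup_j\rho_j\le C$. Summing over blocks proves the formula for $K$ and shows that $K\asymp1$. By \eqref{eq:rule} and \eqref{eq:avg},
\[
 \|D\|\ge h^2\Bigl(\sum_{j\ge2}Y_j^2\Bigr)^{1/2}-h^2\Sigma\ge(1-Ch)h\Sigma .
\]
This proves (a).

The bound on $\rho_j$ gives $|Y_j|\le C/h$ and $|Y_{j+1}-Y_j|\le C$. If $\chi_j=1$, then \eqref{eq:rot} gives $a_{j+1}=a_j+v_j+O(h\rho_j)$. Hence $\ip v{a-a^1}=-\|v\|^2+O(h\Sigma^2)$, proving (b).

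For (c), it suffices to take $\ell\ge1$, since $R_{-\ell}=R_\ell$. If $\ell\le N$, $j\ge2$, and $|Y_j|\ge\ell|S_j|$, then \eqref{eq:rot} gives $|a_{j+\ell}-a_j|\ge\ell|S_j|-C\ell^2h\rho_j$. Minkowski's inequality and \eqref{eq:cross} imply
\[
 R_\ell\ge\ell\Sigma(1-C\ell h).
\]
This proves (c) for $\ell\le\ell_0=\lfloor c'/h\rfloor$, where $c'$ is a sufficiently small constant. After decreasing $c'$ if necessary, \eqref{eq:rot} at $j=2$ gives $Y_{2+n}\ge n/2$ for $0\le n\le\ell_0$. For $\ell>\ell_0$, the indices $j\le0$ alone then contribute
\[
 R_\ell^2\ge\sum_{j=1}^{\ell_0}a_j^2\ge ch^{-3}.
\]
Since $\Sigma^2\asymp h^{-2}$, the remaining cases of (c) follow for small $h$.
\end{proof}

\subsection{Compatibility with convexity}

We shall place shifted copies of the impulse response in different coordinates. The interpolation inequalities between different times are then governed by the correlations
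\[
 \Gamma(\ell)=\sum_j|D_j-\mu Y_j|\,\bigl|Y_{j+\ell}-D_{j+\ell}/L\bigr| .
\]

\begin{proposition}[A compatible impulse response]\label{prop:profile}
There is $c_0\in(0,1/8)$, depending only on $\nu$, with the following property. Suppose
\begin{equation}\label{eq:bad}
 0<t\le4,\qquad \Delta:=\min\{1,\delta+c_0t\}>0,\qquad b+\gamma\mu\le c_0t\Delta^2 .
\end{equation}
In the normalization $\gamma=1$, one can choose $h,\theta,\zeta$ as in Lemma~\ref{lem:osc} so that $h^2\in[\mu,L]$, $D_j=H_jY_j$ with $H_j\in[\mu,L]$, and
\begin{equation}\label{eq:profile}
 \sigma\|D\|>1,\qquad \sup_{\ell\ne0}\Gamma(\ell)<\Gamma(0).
\end{equation}
\end{proposition}

\begin{proof}
We use three constants depending only on $\nu$. The first, $C_1$, is specified in \eqref{eq:C1}. Then $\alpha_1$ is chosen small, and finally $\alpha_2$ is chosen small in terms of $\alpha_1$. Put $c_0=\alpha_2^2$ and
\[
 \zeta=\alpha_1t,\quad \varepsilon=\alpha_2\Delta,\quad h^2=\varepsilon t,\quad \eta=\varepsilon+h,\quad
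 \theta=\frac12+\sigma_\star^2\Bigl(1+\frac\nu2\Bigr)\zeta-C_1\eta .
\]
Then $b+\mu\le\varepsilon h^2$ and $\eta\le2\sqrt{\alpha_2}(\Delta+t)$, and Lemma~\ref{lem:osc} applies. By \eqref{eq:rule}, $D_j=H_jY_j$ with $h^2/2\le H_j\le3h^2/2+\zeta$; if $Y_j=0$, take $H_j=h^2$. This interval lies in $[\mu,L]$.

\emph{The noise inequality.}
We have $2(\nu-\theta)=\sigma_\star^2\{1-(2+\nu)\zeta\}+2C_1\eta$ and $(1-\zeta)^2\ge(1+\nu\zeta)\{1-(2+\nu)\zeta\}$. Lemma~\ref{lem:osc}(a) therefore gives
\begin{equation}\label{eq:K}
 \sigma_\star^2K=1+O(\zeta+\eta),\qquad \sigma_\star^2\|D\|^2\ge1+\nu\zeta-C\eta .
\end{equation}
Moreover, $\sigma^2/\sigma_\star^2\ge1+(\Delta-c_0t)/\sigma_\star^2$, and the right-hand side lies in $[1/2,C]$. Hence
\[
 \sigma^2\|D\|^2\ge1+\frac{\Delta-c_0t}{\sigma_\star^2}+\frac{\nu\alpha_1t}2-C\sqrt{\alpha_2}(\Delta+t)>1 .
\]

\emph{Reduction of the correlation inequality.}
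Let $d_j=|D_j|=h^2(a_j-\theta v_j)+\zeta\mathbf 1\{j=1\}$ and $B_\ell=\ip d{a-a^\ell}$. Since $H_j\in[\mu,L]$, we have $\Gamma(\ell)=\ip{d-\mu a}{a^\ell-d^\ell/L}$. Shifts preserve norms, so
\begin{equation}\label{eq:GammaB}
 \Gamma(0)-\Gamma(\ell)=J_\ell+\frac\mu LB_{-\ell},\qquad
 J_\ell:=B_\ell-\frac\mu2R_\ell^2-\frac1{2L}\|d-d^\ell\|^2 .
\end{equation}
As $B_{-\ell}\ge J_{-\ell}$ and $\Gamma(\ell)\to0$ when $|\ell|\to\infty$, it suffices to show that $J_\ell>0$ for every $\ell\ne0$. By Lemma~\ref{lem:osc}(c),
\[
 \|d-d^\ell\|\le h^2R_\ell+2h^2\Sigma+2\zeta\le5h^2R_\ell+2\zeta .
\]
Using $\mu\le\varepsilon h^2$, $h^2/L=\varepsilon$, and $\zeta/L=\alpha_1$, we obtain
\begin{equation}\label{eq:J}
 J_\ell\ge h^2\left\{\Bigl(\frac12-26\varepsilon\Bigr)R_\ell^2-\theta\ip v{a-a^\ell}\right\}+\zeta(a_1-a_{1+\ell}-4\alpha_1).
\end{equation}

\emph{Positive shifts.}
The expression in braces is at least $R_\ell^2/8$. For $\ell=1$, this follows from Lemma~\ref{lem:osc}(b). For $\ell\ge2$, it follows from $\theta\ip v{a-a^\ell}\le\frac35\Sigma R_\ell\le R_\ell^2/3$. Parts (b) and (c) of the lemma now give
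\[
 J_\ell\ge(c-C\zeta)\min\{\ell,1/h\}>0 .
\]

\emph{Negative shifts.}
Here $a_{1+\ell}=0$. The expression in braces is at least $(\frac12-26\varepsilon)R_\ell^2-\theta\Sigma R_\ell$, which is increasing in $R_\ell$ on the range $R_\ell\ge(1-Ch)\Sigma$. It is therefore at least
\begin{equation}\label{eq:C1}
 \Bigl(\frac12-\theta-C_1\eta\Bigr)\Sigma^2=-\sigma_\star^2\Bigl(1+\frac\nu2\Bigr)\zeta\Sigma^2 ,
\end{equation}
where $C_1$ is the maximum of $26$ and the constant $C$ in Lemma~\ref{lem:osc}(c). That constant is uniform in $\theta$ and $\zeta$, so the choice is not circular. Since $a_1=1+\nu\beta$, equations \eqref{eq:K} and \eqref{eq:J} give
\[
 J_\ell\ge\zeta\left\{1+\nu\beta-\Bigl(1+\frac\nu2\Bigr)\sigma_\star^2K-4\alpha_1\right\}
 \ge\zeta\left\{\frac\nu2-C(\alpha_1+\eta)\right\}>0 .\qedhere
\]
\end{proof}

\section{Nonconvergence in finite dimension}\label{sec:trap}

We now let the noise strike $M$ coordinates in cyclic order. At each time, one coordinate is at each stage of the impulse response. The random signs change the orbit, but leave the magnitudes of its coordinates almost unchanged. Those magnitudes identify the time modulo $M$, so a single function can apply the prescribed curvature to every coordinate.

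\begin{theorem}[Persistent gradients]\label{thm:trap}
Suppose \eqref{eq:bad} holds. There are $M<\infty$, a $C^\infty$ function $f\in\cF_{\mu,L}$ on $\R^M$, and $g_\star>0$ with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There are an initial state $(x_0,s_0)$ and $\varphi\in C_c^\infty(\R^M)$, with $|\nabla\varphi|\le\sigma|\nabla f|$ everywhere, such that the oracle $G(y,\xi)=\nabla(f-\xi\varphi)(y)$ gives
\[
 |\nabla f(y_k)|\ge g_\star\qquad\text{for all $k\ge0$ and all signs $\xi_0,\xi_1,\ldots\in\{-1,1\}$.}
\]
\item Let $\beta_k\in[0,1]$ converge to $\beta$, and use $\beta_k$ in place of $\beta$ at step $k$ of \eqref{eq:rec}. There are $x_0$, $k_0$, and an admissible oracle that samples uniformly from finitely many $C^\infty$ losses, such that the orbit with $s_0=0$ satisfies $\inf_{k\ge k_0}|\nabla f(y_k)|\ge g_\star$ with positive probability.
\end{enumerate}
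In particular, $r_{\cF}(\gamma,\beta)\ge1$.
\end{theorem}

\begin{proof}
Normalize $\gamma=1$. In this proof, constants may depend on all parameters except $M$.

\emph{Step 1: a geometric tail.}
Let $\mathsf A(\lambda)$ be the matrix of the noiseless update of $(x,s)\in\R^2$ at curvature $\lambda$. At $\lambda=h^2$, the coefficients \eqref{eq:ar} satisfy $p_2<1$ and $1\pm p_1+p_2>0$. Thus $\mathsf A(h^2)$ has spectral radius below one.

Take $(H_j)$ from Proposition~\ref{prop:profile}, and replace $H_j$ by $h^2$ for $j>N_1$. As $N_1\to\infty$, the solution of \eqref{eq:impulse} with $D_j=H_jY_j$ converges in $\ell^2$ to the original one. Both inequalities in \eqref{eq:profile} persist under small $\ell^2$ perturbations. Fix $N_1$ so that they hold, and keep the same notation for the modified sequences. The products $\Pi_j=\mathsf A(H_j)\cdots\mathsf A(H_1)$, with $\Pi_0=I$, now satisfy
\begin{equation}\label{eq:decay}
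 \|\Pi_j\|\le K_1\varrho^j\qquad\text{for some $K_1<\infty$ and $0<\varrho<1$.}
\end{equation}

\emph{Step 2: the objective.}
Index the coordinates by $i\in\mathbb Z/M\mathbb Z$. The \emph{age} of coordinate $i$ at time $k$ is the number $j(k,i)\in\{1,\ldots,M\}$ congruent to $k-i$. Put
\[
 \cH_k=\operatorname{diag}(H_{j(k,i)})_i,\qquad
 \cM_k=\{z\in\R^M:\ |z_i|=|Y_{j(k,i)}|\text{ for all }i\},
\]
and let $\cM_k^r$ be the open $r$-neighborhood of $\cM_k$. To a point $z$ near $\cM_k$, assign the gradient $\cH_kz$ and the value $\frac12\ip z{\cH_kz}$. We check that the quantity $\cI$ of Lemma~\ref{lem:interp} is nonnegative for all pairs of these data.

Two points with the same $k$ modulo $M$ carry data of one quadratic in $\cQ_{\mu,L}$, so $\cI\ge0$. Next let $z\in\cM_k$ and $z'\in\cM_{k+\ell}$, where $0<\ell<M$. Their data differ by a signed permutation of the coordinates, so \eqref{eq:equalnorm} applies. A coordinate of age $j$ at time $k$ has age $j+\ell$ or $j+\ell-M$ at time $k+\ell$. Hence
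\[
 \frac{L-\mu}L\,\cI\ge\sum_{j=1}^M|D_j-\mu Y_j|\,|Y_j-D_j/L|-\Gamma(\ell)-\Gamma(\ell-M).
\]
The sum tends to $\Gamma(0)$ as $M\to\infty$. One of $\ell$ and $M-\ell$ is at least $M/2$, and the corresponding correlation tends to zero. By \eqref{eq:profile}, $\cI$ is bounded below by a positive constant for all large $M$, uniformly over these pairs.

The norms of $\cH_k$ and of the points of $\cM_k$ are bounded uniformly in $M$. Thus there is $r\in(0,1)$, independent of large $M$, such that $\cI>0$ on $\cM_k^{2r}\times\cM_{k'}^{2r}$ whenever $k\not\equiv k'$, and
\begin{equation}\label{eq:room}
 \sigma|\cH_kz|\ge1+r,\qquad z\in\cM_k^{2r}.
\end{equation}
These neighborhoods are disjoint, because at a common point the two ordered values of $\cI$ would have a nonpositive sum. Lemma~\ref{lem:interp} gives an interpolant in $\cF_{\mu,L}$ for the data on their union. Convolve it with an even $C^\infty$ probability density supported in the ball of radius $r$. The result is a $C^\infty$ function $f\in\cF_{\mu,L}$ with
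\[
 \nabla f(z)=\cH_kz,\qquad z\in\cM_k^r .
\]

\emph{Step 3: the noise.}
By mollifying a function of the distance to $\cM_k$, choose $\psi_k\in C_c^\infty(\cM_k^r)$ with $0\le\psi_k\le1$, $\psi_k=1$ on $\cM_k^{r/4}$, and $|\nabla\psi_k|\le4/r$. Choose $\vartheta\in C^\infty(\R)$ with $|\vartheta'|\le1$, $|\vartheta|\le r^2/4$, and $\vartheta(u)=u$ for $|u|\le r^2/8$. With $e_k$ denoting the coordinate vector of index $k$ modulo $M$, set
\[
 \varphi(z)=\sum_{k=1}^M\psi_k(z)\,\vartheta(\ip{e_k}z).
\]
On the support of $\varphi$, \eqref{eq:room} gives $|\nabla\varphi|\le1+r\le\sigma|\nabla f|$. Moreover,
\begin{equation}\label{eq:linear}
 G(z,\xi)=\cH_kz-\xi e_k\qquad\text{if $z\in\cM_k^{r/4}$ and $|\ip{e_k}z|<r^2/8$.}
\end{equation}

\emph{Step 4: invariance.}
Consider first the linear recursion with gradient $\cH_ky_k-\xi_ke_k$ at time $k$. Its coordinates evolve separately. Start the coordinate of age $j$ in the state $(X_j,S_j)=\Pi_{j-1}\mathbf u$, where $\mathbf u=(1,1)^{\mathsf T}$.

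Suppose a coordinate has state $\pm\mathbf u+\mathbf e$ at age one, with $|\mathbf e|\le\varepsilon_1$. By \eqref{eq:decay}, its query value at age $j$ is within $(1+\nu)K_1\varrho^{j-1}\varepsilon_1$ of $\pm Y_j$. When it returns to age one, its state is $\pm\mathbf u+\mathbf e'$, with a new sign and
\[
 |\mathbf e'|\le K_1\varrho^M(\sqrt2+\varepsilon_1).
\]
Choose $\varepsilon_1>0$ so that $(1+\nu)K_1\varepsilon_1/(1-\varrho)<r^2/16$. Then fix $M$ so large that Step~2 applies, the bound on $|\mathbf e'|$ is below $\varepsilon_1$, and $|Y_M|<r^2/16$. By induction,
\begin{equation}\label{eq:tube}
 \operatorname{dist}(y_k,\cM_k)<r^2/16
\end{equation}
for every $k$ and every sign sequence. Coordinate $k$ has age $M$ at time $k$, so the conditions in \eqref{eq:linear} hold along this orbit. It is therefore also the orbit generated by $G$. Now \eqref{eq:room} proves (a), with $g_\star=1/\sigma$.

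This induction uses strict inequalities about $M$ consecutive steps from a compact set of states. By continuity, \eqref{eq:tube} remains valid if the momentum varies in a sufficiently small interval around $\beta$. The same argument applies from any starting time.

\emph{Step 5: starting from rest.}
Choose $k_0\ge3$ so that, for $k\ge k_0-1$, the momentum $\beta_k$ is positive and lies in that interval. The starting state of Step~4 at time $k_0$ prescribes $x_{k_0}$ and $x_{k_0-1}$. Let $\mathcal B$ be a closed ball containing $x^\star$ and all the sets $\cM_k^{2r}$. With $x_{-1}=x_0$, choose $x_0,\ldots,x_{k_0-2}$ so that the points
\[
 y_k=(1+\nu\beta_k)x_k-\nu\beta_kx_{k-1},\qquad 0\le k<k_0,
\]
are distinct and lie outside $\mathcal B$. To do so, choose $x_0,\ldots,x_{k_0-3}$ successively, and then take $x_{k_0-2}$ very large. This sends the last two points far away in opposite directions.

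With $s_k=x_k-x_{k-1}$, this path requires the oracle values $g_k=\beta_ks_k-s_{k+1}$. Take $\widetilde\varphi\in C_c^\infty(\R^M\setminus\mathcal B)$ with $\nabla\widetilde\varphi(y_k)=g_k-\nabla f(y_k)$ for $k<k_0$. Let $\xi$ be a fair sign. Independently, let $\widetilde\xi$ equal $1$ with probability $1/n$ and $-1/(n-1)$ otherwise. Sampling the loss
\[
 f-\xi\varphi+\widetilde\xi\,\widetilde\varphi
\]
amounts to uniform sampling from a list of $2n$ losses with mean $f$. The supports of $\varphi$ and $\widetilde\varphi$ are disjoint, $\E\widetilde\xi^2=1/(n-1)$, and $|\nabla f|$ is bounded away from zero on the support of $\widetilde\varphi$. Hence \eqref{eq:noise} holds for large $n$. With probability at least $n^{-k_0}$, the orbit follows the chosen path, and Step~4 applies thereafter. This proves (b). Taking $\beta_k=\beta$ shows that $\E|x_k-x^\star|^2$ does not tend to zero, so $r_{\cF}(\gamma,\beta)\ge1$.
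\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Suppose $r_{\mathcal C}(\gamma,\beta)<1$. Since $r_{\cQ}\le r_{\cF}$, Proposition~\ref{prop:quad} applies for either class. For $\cF$, Theorem~\ref{thm:trap} also gives
\[
 b+\gamma\mu\ge c_0t\min\{1,(\delta+c_0t)_+\}^2 .
\]
Substitute this inequality, or \eqref{eq:fast} for $\cQ$, into \eqref{eq:slow}. Since $c_0<1/8$, in the notation \eqref{eq:unify},
\begin{equation}\label{eq:lower}
 \frac1{1-r_{\mathcal C}(\gamma,\beta)}\ge c\left[\sqrt{\kappa/t}+\kappa\min\{1,(\bar\delta+c_0t)_+\}^p\right].
\end{equation}
If $c_0t\le\bar\delta_-+\epsilon_\kappa$, the first term in brackets is at least $c\{\kappa/(\bar\delta_-+\epsilon_\kappa)\}^{1/2}$. Otherwise the second is at least $\kappa\epsilon_\kappa^p=\sqrt{\kappa/\epsilon_\kappa}$. This proves the first terms of \eqref{eq:mainF} and \eqref{eq:mainQ}.

Equations \eqref{eq:slow} and \eqref{eq:fast} give $\T_{\cQ}\ge c\delta'_+\kappa$. For $\delta\le2$, the second term of \eqref{eq:mainF} follows from \eqref{eq:lower}. For $\delta>2$, it follows from $\T_{\cF}\ge\T_{\cQ}\ge c(\delta-1)\kappa$.
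\end{proof}

\begin{corollary}[Momentum tending to one]\label{cor:schedule}
Let $\nu=1$, fix $\gamma>0$, and let $\beta_k\in[0,1]$ tend to one. Suppose that $x_k\to x^\star$ in probability for every $L$-smooth strongly convex objective, every admissible oracle, and every $x_0$, with $s_0=0$. Then
\[
 c_0\min\{\gamma L,4\}\le1-\sigma^2 .
\]
In particular, no positive step size has this property when $\sigma\ge1$.
\end{corollary}

\begin{proof}
If the inequality fails, replace $L$ by $\min\{L,4/\gamma\}$. Then \eqref{eq:bad} holds for $\beta=1$ and sufficiently small $\mu>0$. Apply Theorem~\ref{thm:trap}(b).
\end{proof}

\begin{remark}[Look-ahead at most one half]\label{rem:smallnu}
For fixed $0\le\nu\le1/2$ and $\sigma>0$, one has $\T_{\cF}\asymp\kappa$, with constants depending on $\nu$ and $\sigma$. SGD gives the upper bound. The proofs of $t<4$, \eqref{eq:slow}, and \eqref{eq:gain} hold for every $\nu\ge0$, and they give the lower bound at $\nu=0$.

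For $\nu>0$, fix $\theta\in(0,\nu)$ with $2(\nu-\theta)<\sigma^2$. Take $\zeta=0$ and $h^2=\varepsilon t$, where $\varepsilon$ is a small constant, and suppose $b+\gamma\mu\le\varepsilon^2t$. The proof of Lemma~\ref{lem:osc} applies because $\nu-\theta$ is a positive constant, and it gives $\sigma\|D\|>1$. Since $\theta<1/2$, the Cauchy--Schwarz inequality makes \eqref{eq:J} positive for every $\ell\ne0$. The proof of Theorem~\ref{thm:trap} then gives $r_{\cF}\ge1$. Thus $r_{\cF}<1$ requires $b+\gamma\mu>\varepsilon^2t$, and \eqref{eq:slow} gives the lower bound.
\end{remark}

\section{Discussion and extensions}

For fixed $\nu\ge0$ and $\sigma>0$, the recursion \eqref{eq:rec} can be tuned to the time scale $\sqrt\kappa$ on smooth strongly convex objectives exactly when $\sigma^2<2\nu-1$. For $\nu>1/2$, a quadratic model overstates the tolerable relative variance by exactly one.

The two critical exponents arise from the same balance. At the threshold, the slow mode imposes the time scale $\sqrt{\kappa/t}+b\kappa/t$. Noise requires $b+\gamma\mu$ to be at least of order $t^2$ on quadratics and of order $t^3$ on general objectives, each at its own threshold. Optimizing over $t$ gives $\kappa^{2/3}$ and $\kappa^{3/5}$.

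The lower bounds are worst-case statements under \eqref{eq:noise}. The dimension of the counterexample depends on the parameters, and the probability of nonconvergence from zero velocity may be small. Its sample losses are $C^\infty$, but only their mean is required to be convex and $L$-smooth. We have not determined the threshold when every sample loss has these two properties. Our results also do not cover adaptive restarts, varying step sizes, or momentum schedules without a limit.

\appendix
\section{Smooth strongly convex interpolation}

The next lemma is the interpolation theorem of \citet{Taylor2017}. We include the short argument because our data set is infinite.

\begin{lemma}[Interpolation of bounded data]\label{lem:interp}
Let $0<\mu<L$. For two triples $(z,g,F)$ and $(z',g',F')$, each consisting of a point, a gradient, and a value, put
\[
 \cI=F'-F-\ip g{z'-z}-\frac\mu2|z'-z|^2-\frac{|g'-g-\mu(z'-z)|^2}{2(L-\mu)} .
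\]
If a bounded set of triples satisfies $\cI\ge0$ for all ordered pairs, then some $f\in\cF_{\mu,L}$ has $f(z)=F$ and $\nabla f(z)=g$ for every triple. Data from a member of $\cQ_{\mu,L}$ satisfy $\cI\ge0$. Finally, if $F=F'$, $|z|=|z'|$, and $|g-\mu z|=|g'-\mu z'|$, then
\begin{equation}\label{eq:equalnorm}
 \cI=\frac L{L-\mu}\bigl\langle g-\mu z,\ (z-g/L)-(z'-g'/L)\bigr\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Put $\Lambda=L-\mu$, $P=g-\mu z$, and $U=F-\frac\mu2|z|^2$. Then
\[
 \cI=U'-U-\ip P{z'-z}-\frac{|P'-P|^2}{2\Lambda}.
\]
Define the finite convex function
\[
 \Psi(w)=\sup\left\{U+\ip P{w-z}+\frac{|P|^2}{2\Lambda}\right\},
\]
where the supremum is over the triples. The inequalities $\cI\ge0$ say that the affine piece of each triple attains the supremum at its own point $w=z-P/\Lambda$. Hence $P\in\partial\Psi(z-P/\Lambda)$. The Moreau envelope $\min_w\{\Psi(w)+\frac\Lambda2|w-\cdot|^2\}$ is convex and $\Lambda$-smooth, and it has value $U$ and gradient $P$ at $z$. Adding $\frac\mu2|\cdot|^2$ gives $f$.

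For a quadratic with Hessian $\mu I+H$, where $0\preceq H\preceq\Lambda I$, we have $\cI=\frac12\ip{z'-z}{(H-H^2/\Lambda)(z'-z)}\ge0$. For \eqref{eq:equalnorm}, use $U=U'$, $\frac12|P'-P|^2=\ip P{P-P'}$, and $z-P/\Lambda=(L/\Lambda)(z-g/L)$.
\end{proof}

\end{document}
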